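# Distribution-Free List Learning under Unknown Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When each attribute of a training set is flipped at its own unknown rate, the data may not determine an accurate classifier for clean inputs. List learning asks instead for a short list that contains one. This was known to be possible for sparse conjunctions of pairwise independent attributes. Arbitrary distributions, and targets with logarithmically many relevant attributes, remained open. For targets that depend on $k$ of $n$ attributes, error $\epsilon$, and flip rates at most $(1-\gamma)/2$, we prove the following with no assumption on the distribution: (i) conjunctions are list learnable in time $\tilde O(n^2)\,\mathrm{poly}(k/\epsilon\gamma)+(k/\epsilon\gamma)^{O(k)}$; (ii) arbitrary functions of $k$ attributes admit lists whose size does not depend on $n$; (iii) for fixed $\gamma$, conjunctions admit lists and samples of size $\mathrm{poly}(n,1/\epsilon)$ if and only if $k=O(\log n/\log\log n)$; and (iv) at $k=\Theta(\log n)$, conjunctions, parities and majorities need superpolynomial lists even for a small constant $\epsilon$.

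## 1 Introduction

Consider a registry that records thousands of yes/no findings for each patient, together with a specialist's decision on eligibility for a trial. The decision follows a short checklist applied to the patient's true condition. The findings were transcribed later, and each has its own error rate. An analyst would like to recover a rule that reproduces the decision on accurate inputs.

Suppose that many findings agree with the decision three times out of four. One of them could be a checklist item that was often mistyped. It could equally be a carefully recorded symptom that is only loosely related to the checklist. No amount of data separates these accounts, and they call for different rules. The analyst can still hand over several rules, to be compared later on a few audited records. How many are needed, and must the number grow with the width of the registry?

This is the **list learning problem under attribute noise** of Cheraghchi et al. (2021). They gave an algorithm for sparse conjunctions under an independence assumption, and lower bounds exponential in the number of relevant attributes. Their results leave two questions open. Can the assumption be removed? And do polynomial lists suffice when $O(\log n)$ attributes are relevant?

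We answer yes to the first and no to the second. Our approach comes from the study of missingness shift by Zhou, Balakrishnan and Lipton (2023). They observe that two domains with unidentifiable corruption rates can be related directly through their *relative* rates, without recovering the clean distribution. We treat rival explanations of one data set as such domains. A fact that holds in one explanation can then be carried to every other, including the true one. If the rivals concentrate on a few attributes, we enumerate those attributes. If many rivals use disjoint attributes, their transferred predictions combine into an accurate classifier, even when none of them is the truth. This gives lists of size independent of $n$. We then prove a lower bound that locates the threshold for polynomial lists, and give an efficient algorithm for conjunctions.

## 2 Related Work

Shackelford and Volper (1988) introduced attribute noise and learned $k$-DNF when all attributes share a known flip rate. Decatur and Gennaro (1995) allowed unequal known rates, and Bshouty et al. (2003) studied uniformly distributed inputs. The unbiased estimators that we use to undo known noise are standard in this literature. Goldman and Sloan (1995) learned conjunctions under an unknown common rate. They also showed that unknown unequal rates above $2\epsilon$ make learning with a single hypothesis impossible.

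Cheraghchi et al. (2021) proposed lists as a way around this obstruction, and theirs is the closest work. They learn $k$-conjunctions with lists of size $(k/\epsilon\gamma)^{O(k)}$ when the attributes are pairwise independent. They also prove $2^{\Omega(k)}$ lower bounds for conjunctions, parities and majorities. We obtain an upper bound of the same form for every distribution, and raise the lower bounds to $(\log k)^{\Omega(k)}$ at constant noise. Our initial screening of attributes on positive examples follows their algorithm. Our hard instance extends the device, used there and by Goldman and Sloan, of trading noise in the observations for randomness in the inputs.

Zhou et al. (2023) consider covariates zeroed out at unknown rates. They show that the corruption is invertible given the rates, and that relative rates suffice to transport moments between domains. This remains true when the relative rate is negative and describes no actual corruption. In their problem the clean law is shared and the observed laws differ. In ours the observed law is shared and the clean laws differ.

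We borrow two further ideas. Our branching argument is the one behind the sunflower lemma (Erdős and Rado, 1960). Our lower bound resamples a planted set from its posterior, as Mossel et al. (2022) do in proving the spread lemma.

## 3 List Learning Problem Setup

Throughout, $k\ge1$ and $0<\epsilon,\gamma\le1/2$. A *$k$-conjunction* is an AND of at most $k$ literals. A *$k$-junta* is any Boolean function of at most $k$ attributes.

**Attribute noise.** An *instance* is a triple $e=(c,D,\mu)$. A clean input $x\in\{\pm1\}^n$ is drawn from $D$ and labeled $y=c(x)\in\{0,1\}$. The learner sees $(\tilde x,y)$, where
$$\tilde x=x\odot\xi .$$
The signs $\xi_j\in\{\pm1\}$ are independent of one another and of $x$, with $\mathbb E\xi_j=\mu_j\in[\gamma,1]$. We call $\mu_j$ the *fidelity* of attribute $j$, and call the law of $(\tilde x,y)$ the *observed law*.

**Definition 1 (List learning).** A function $h:\{\pm1\}^n\to\{0,1\}$ *serves* $e$ if $\Pr_{x\sim D}[h(x)\ne c(x)]\le\epsilon$. A list learner for a class receives $k,\epsilon,\gamma,\delta$ and independent draws from the observed law. For every instance with $c$ in the class, it must output, with probability at least $1-\delta$, a list containing a function that serves the instance.

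Neither $D$ nor $\mu$ is known. The listed functions need not belong to the class.

## 4 Cost of Direct Approaches

Two examples show why it is not enough to list the plausible targets, or to fit the noisy data (proofs in Appendix A).

**Example 1 (Interchangeable Copies).** Arrange $n=kR$ attributes in $k$ groups of size $R$, and let $y$ be a fair bit. Each group has a latent sign. If $y=1$, all signs are $+1$. If $y=0$, one uniformly chosen group has sign $-1$ and the rest have $+1$. Each observed attribute is an independent copy of its group's sign with fidelity $\gamma$.

Every choice $S\in[R]^k$ of one attribute per group gives an instance $e_S$ with this observed law. The chosen clean attributes equal their latent signs and have fidelity $\gamma$. The other clean attributes equal the observed ones and have fidelity $1$. The target is the AND of the chosen attributes.

**Remark 1.** For $\epsilon<1/8$, a list of conjunctions serving every $e_S$ has at least $(n/k)^{(1-2\epsilon)k}$ members. Yet once $R\ge2\gamma^{-2}\ln(k/\epsilon)$, a single function serves them all, namely the AND of the group majorities.

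Many rival explanations can therefore be easier to handle than a few. The pooled vote, however, needs calibration.

**Example 2 (Displaced Threshold).** Let $y=\mathbf 1[x_1=1]$ be fair. Given $y$, the other clean attributes are independent, with mean $1$ if $y=1$ and mean $1/2$ if $y=0$. All fidelities equal $1/2$.

**Remark 2.** As $n\to\infty$, the rule that accepts when the average attribute exceeds $3/8$ has error tending to $0$ on noisy inputs and to $1/2$ on clean inputs.

## 5 Identification Results

We first show how to move expectations between instances (Lemma 5.1). This yields short lists for conjunctions (Theorem 5.2) and juntas (Theorem 5.3) when the observed law is known. We then bound the list size from below (Theorem 5.4).

If $e$ and $e'$ have the same observed law, then for every set $A$ and function $f$,
$$\mathbb E_e\Big[f(y)\prod_{j\in A}x_j\Big]=\Big(\prod_{j\in A}\frac{\mu'_j}{\mu_j}\Big)\,\mathbb E_{e'}\Big[f(y)\prod_{j\in A}x_j\Big].$$
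The *relative fidelities* $\mu'_j/\mu_j$ are unknown and may exceed one, but they are always at least $\gamma$. Where they are close to one, the two instances nearly agree about the clean attributes themselves.

**Lemma 5.1.** Let $e,e'$ be any instances, and let $K$ be a set of at most $k$ attributes on which $|\mu_j-\mu'_j|\le\Delta$. Let $\varphi\in[-1,1]$ be a function of $y$ and of the observed attributes outside $K$. Suppose that, for every $u$, the expectations of $\mathbf 1[\tilde x_K=u]\varphi$ under $e$ and $e'$ differ by at most $\eta$. Then, for every $a$, the expectations of $\mathbf 1[x_K=a]\varphi$ differ by at most
$$\gamma^{-k}\eta+k\gamma^{-k-1}\Delta .$$

The proof is in Appendix B.

**Theorem 5.2.** For every observed law, there is a list of at most
$$3\big(9k^2\gamma^{-4}\ln(8/\epsilon)\big)^k$$
functions that serves every $k$-conjunction instance with that law.

The proof (Appendix C) grows a set $K$ of attributes guessed to be relevant. If few explanations extend $K$ disjointly, there are few choices for the next attribute. Otherwise, each extension supplies a weak test of the label. We transfer all these tests to the true instance and add them. The unknown fidelities then enter the classifier through one threshold, which the list enumerates.

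Independence of $n$ holds well beyond conjunctions (proof in Appendix D).

**Theorem 5.3.** For every observed law, there is a list of at most $\exp\big((2/\gamma)^{O(k)}/\epsilon^2\big)$ functions that serves every $k$-junta instance with that law.

For the lower bound, we take the groups in Example 1 slightly too small for voting to work (proof in Appendix E).

**Theorem 5.4.** Let $\epsilon\le2^{-21}$, and let $R$ be an integer with
$$256\le R\le\min\Big\{\frac nk,\ \frac{\ln(k/\epsilon)}{12\gamma^2}\Big\}.$$
Every list learner for $k$-conjunctions with $\delta\le1/2$ needs lists of size at least $R^{k/2}/2$, whatever its sample size and running time. The same holds for parities of $k$ attributes and, given $k-1$ further attributes, for majorities of $2k-1$ attributes.

For constant $\epsilon\le 2^{-21}$, constant $\gamma$ and $k=\Theta(\log n)$, this bound is $n^{\Omega(\log\log\log n)}$.

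**Remark 3.** Put $Q=\gamma^{-1}\ln(1/\epsilon)$. Suppose that $\epsilon\le2^{-21}$, $Q$ exceeds an absolute constant, $k\le Q^{O(1)}$ and $n\ge kQ^2$. Then Theorems 5.2 and 5.4 show that the optimal list size for conjunctions is $Q^{\Theta(k)}$.

## 6 Estimation Results

We now replace the observed law by a sample.

**Learning from all compatible instances.** Both list constructions tolerate small discrepancies between observed laws. We may therefore apply them to all instances that fit the sample, although this is not computationally efficient (proofs in Appendix F).

**Proposition 6.1.** The list size in Theorem 5.2 is attained with $(n+\log(1/\delta))\,\mathrm{poly}(\gamma^{-k},1/\epsilon)$ examples. The list size in Theorem 5.3 is attained with $(2/\gamma)^{O(k)}\epsilon^{-2}\log(n/\delta)$ examples.

**Corollary 6.2.** Fix $\gamma$ and $\delta\le1/2$. Then $k(n)$-conjunctions are list learnable with lists and samples of size $\mathrm{poly}(n,1/\epsilon)$ if and only if $k(n)=O(\log n/\log\log n)$.

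**An efficient procedure for conjunctions.** Algorithm 1 avoids searching for explanations. It collects blocks of attributes whose average is unusually low on some negative examples. When no further block exists, every relevant attribute that still matters lies in a small set. As Example 2 warns, the block tests cannot be applied directly to clean inputs. We replace them by one random two-sided test, which has a single unknown offset.

The parameters are
$$\tau=\frac{\epsilon\gamma}{100k},\quad m=\lceil48\tau^{-13}\rceil,\quad\eta=\frac{\gamma^2}{m},\quad N=\lceil64\tau^{-11}\rceil,\quad r=\tau^6 .$$

**Algorithm 1: List learning procedure for conjunctions.** Each step, and each pass of the loop, uses fresh examples.

1. On positive examples, estimate the mean $\omega$ of $\tilde x$ by the empirical mean $\hat\omega$, and estimate all covariances, to accuracy $\eta$. Let $C$ contain each $j$ with $|\hat\omega_j|\ge\gamma/2$ whose estimated covariances with all other attributes have magnitude at most $\eta$. Negate attributes so that $\hat\omega_j>0$ on $C$. Write $\tilde z=\tilde x-\hat\omega$.
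2. Set $U=\emptyset$, and let $G$ be the event $\{y=0\}$. For $t=1,\dots,\lfloor1/\tau\rfloor+1$:
   - Estimate $\mathbb E[\mathbf 1_G\tilde z_j]$ to accuracy $\tau$ for each $j\in C\setminus U$. Let $J$ contain those $j$ whose estimate is at most $-5\tau$.
   - If $|J|<m$, go to Step 3.
   - Otherwise choose $U_t\subseteq J$ of size $m$, add it to $U$, and intersect $G$ with the event $\{\frac1m\sum_{j\in U_t}\tilde z_j>-2\tau\}$.
3. Draw $N$ examples and independent standard Gaussians $g_1,\dots,g_N$. Set $v=\frac{1}{|U|\sqrt N}\sum_sg_s\tilde z^{(s)}_U$, or $v=0$ if $U$ is empty.
4. Output the zero function and all functions
$$h_{A,\theta}(x)=\mathbf 1[x_A=\mathbf 1]\cdot\mathbf 1\big[|\langle v,x_U\rangle-\theta|\le2r\big],$$
where $A\subseteq U\cup J$, $|A|\le k$, and $\theta\in r\mathbb Z\cap[-17,17]$.

If Step 1 sees no positive example, or the loop runs out of passes, output only the zero function.

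**Theorem 6.3.** For every $k$-conjunction instance, Algorithm 1 outputs a list that serves it with probability at least $3/4$. It uses $\mathrm{poly}(k/\epsilon\gamma)\log n$ examples, and the list has size $(k/\epsilon\gamma)^{O(k)}$. Apart from writing out the list, it takes time $\tilde O(n^2)\,\mathrm{poly}(k/\epsilon\gamma)$.

The proof is in Appendix G. The union of $O(\log(1/\delta))$ independent runs has failure probability at most $\delta$.

## 7 Discussion

Sparse targets can be list learned under unknown attribute noise without any assumption on the inputs. Hypotheses outside the target class are essential: in Example 1, lists of conjunctions must have size $(n/k)^{\Omega(k)}$, while the size of our lists does not depend on $n$.

Some quantitative questions remain. For constant $\epsilon$ and $\gamma$, we place the optimal list size for conjunctions only between $(\log k)^{\Omega(k)}$ and $k^{O(k)}$. Corollary 6.2 concerns lists and samples. Algorithm 1 reaches the same sparsity in polynomial time when $\epsilon,\gamma\ge1/\mathrm{polylog}\,n$, but we have not shown this for $\epsilon=1/\mathrm{poly}(n)$. Finally, the junta bound is doubly exponential in $k$, and we do not know whether that is necessary.

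## References

- Bshouty, N., Jackson, J., and Tamon, C. (2003). Uniform-distribution attribute noise learnability. *Information and Computation*.
- Cheraghchi, M., Grigorescu, E., Juba, B., Wimmer, K., and Xie, N. (2021). List learning with attribute noise. *AISTATS*. arXiv:2006.06850.
- Decatur, S. and Gennaro, R. (1995). On learning from noisy and incomplete examples. *COLT*.
- Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*.
- Goldman, S. and Sloan, R. (1995). Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv preprint.
- Shackelford, G. and Volper, D. (1988). Learning $k$-DNF with noise in the attributes. *COLT*.
- Zhou, H., Balakrishnan, S., and Lipton, Z. C. (2023). Domain adaptation under missingness shift. *AISTATS*. arXiv:2211.02093.

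## Appendix A: Motivating Examples

*Proof of Remark 1.* Let a conjunction serve $e_S$. Any literal that is not in the target fails on at least a $(1-\gamma)/2\ge1/4$ fraction of positives, causing error at least $1/8$. So the conjunction uses only target literals. Each omitted literal adds error $1/(2k)$, so at most $2\epsilon k$ are omitted. One conjunction therefore serves at most $R^{2\epsilon k}$ of the $R^k$ instances.

Under any $e_S$, Hoeffding's inequality shows that a group's sum fails to have its latent sign with probability at most $e^{-\gamma^2R/2}$. A union bound over the groups gives the second claim. ∎

*Proof of Remark 2.* The noisy average converges to $1/2$ on positives and to $1/4$ on negatives. The clean average converges to $1$ and to $1/2$, both of which exceed $3/8$. ∎

## Appendix B: Transfer between Instances

*Proof of Lemma 5.1.* For $a,u\in\{\pm1\}^K$, define
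$$\Gamma^\mu_a(u)=\prod_{j\in K}\frac{1+a_ju_j/\mu_j}{2}.$$
Under $e$, given $x$ and the noise outside $K$, the mean of $\Gamma_a^\mu(\tilde x_K)$ is $\mathbf 1[x_K=a]$. Hence
$$\mathbb E_e\big[\mathbf 1[x_K=a]\varphi\big]=\sum_u\Gamma^\mu_a(u)\,\mathbb E_e\big[\mathbf 1[\tilde x_K=u]\varphi\big],$$
and likewise for $e'$. We have
$$\sum_u|\Gamma^\mu_a(u)|=\sum_a|\Gamma^\mu_a(u)|=\prod_{j\in K}\mu_j^{-1}\le\gamma^{-k}.\tag{1}$$
Replacing $\mathbb E_e$ by $\mathbb E_{e'}$ in the sum therefore costs at most $\gamma^{-k}\eta$.

Each factor of $\Gamma^\mu_a$ has magnitude at most $1/\gamma$, and changes by at most $\Delta/\gamma^2$ when $\mu$ becomes $\mu'$. So $|\Gamma^\mu_a-\Gamma^{\mu'}_a|\le k\gamma^{-k-1}\Delta$ pointwise, which gives the second term. ∎

## Appendix C: Lists for Conjunctions

We prove a stable form of Theorem 5.2. In this appendix, set
$$m=\lceil8k\gamma^{-4}\ln(8/\epsilon)\rceil,\qquad\eta=\frac{\epsilon^2\gamma^{k+1}}{64km}.$$

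**Claim C.** Let $\mathcal E$ be a set of $k$-conjunction instances whose observed laws differ pairwise by at most $\eta$ on every event
$$\{y=b,\ \tilde x_K=u,\ \langle w,\tilde x\rangle\ge\theta\},\qquad|K|\le k.\tag{2}$$
Then some list of size at most $3(km)^k$ serves all of $\mathcal E$.

Theorem 5.2 follows because $km\le9k^2\gamma^{-4}\ln(8/\epsilon)$.

*Proof.* **Aligning the instances.** Put the zero function in the list, and discard the instances with $\Pr[y=1]\le\epsilon$, which it serves. For the others, let $\omega^e=\mathbb E_e[\tilde x\mid y=1]$, and let $S(e)$ be the set of attributes in the target.

Across instances, $\mathbb E[y\tilde x_j]$ varies by at most $2\eta$ and $\Pr[y=1]$ by at most $\eta$. So $\omega^e_j$ varies by at most $\Delta:=3\eta/\epsilon$. Our choice of $\eta$ gives $k\Delta/\gamma\le\gamma/4$.

For $j\in S(e)$ we have $\omega^e_j=\pm\mu^e_j$, with the sign of the literal. All instances that use $j$ therefore agree on its sign, and on its fidelity up to $\Delta$. After negating attributes, we may assume that all literals are positive.

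**Building the list.** Grow a tree whose nodes are sets $K$, starting at $\emptyset$. At node $K$, list the function $\mathbf 1[x_K=\mathbf 1]$. Then take a maximal pairwise disjoint subfamily of
$$\{S(e)\setminus K:\ e\in\mathcal E,\ S(e)\supsetneq K\}.$$

- If it has fewer than $m$ members, create a child $K\cup\{j\}$ for every $j$ in their union.
- Otherwise call the node *terminal*. Choose $m$ members $A_1,\dots,A_m$, coming from instances $e_1,\dots,e_m$, and let $U$ be their union. List all functions $\mathbf 1[x_K=\mathbf 1,\ \sum_{j\in U}x_j>\theta]$ with $\theta\in\mathbb R$.

A node has at most $km$ children and contributes at most $km+2$ distinct functions. A node at depth $k$ has no children and contributes one function. Since $km\ge23$, the total is at most $3(km)^k$.

Fix $e\in\mathcal E$, with fidelities $\mu$ and positive mean $\omega$. If $K\subsetneq S(e)$ is not terminal, maximality provides a child contained in $S(e)$. Descending from the root, we reach either $K=S(e)$, where the target itself is listed, or a terminal node $K\subseteq S(e)$. It remains to treat the terminal case.

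**One weak test from each rival.** Define
$$V_i=\gamma+\sum_{j\in A_i}\frac{\tilde x_j-\omega_j}{\mu_j}.$$
This is a fixed function of the observed attributes, so we may study it under $e_i$. There,
$$\mathbb E_{e_i}[V_i\mid x]=\gamma+\sum_{j\in A_i}\frac{\mu_j^{e_i}-\omega_j}{\mu_j}-2\sum_{j\in A_i:\,x_j=-1}\frac{\mu_j^{e_i}}{\mu_j}.$$
The first sum has magnitude at most $k\Delta/\gamma\le\gamma/4$. Each relative fidelity in the second sum is at least $\gamma$. The conditional mean is thus at least $3\gamma/4$ when $y=1$. It is at most $-3\gamma/4$ when $y=0$ and $x_K=\mathbf 1$.

Fix a label $b$. Let $I=\mathbf 1[y=b,\ x_K=\mathbf 1]$ and $s=1-2b$. Put $\lambda=\gamma^3/(2k)$ and $\rho=\exp(-\gamma^4/(8k))$. Under $e_i$, condition on $x$ and on the noise outside $A_i$. When $I=1$, Hoeffding's lemma bounds the conditional mean of $\exp(\lambda(sV_i+\gamma/4))$ by
$$\exp\Big(-\frac{\lambda\gamma}2+\frac{\lambda^2k}{2\gamma^2}\Big)=\rho.\tag{3}$$

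**Combining the tests.** For $0\le i\le m$, let
$$\varphi_i=\min\Big\{1,\ \rho^{m-i}\exp\Big(\lambda\sum_{l\le i}(sV_l+\gamma/4)\Big)\Big\}.$$
The sets $A_l$ are disjoint, so the conditioning above fixes $V_1,\dots,V_{i-1}$. By (3) and the concavity of $\min\{1,\cdot\}$,
$$\mathbb E_{e_i}[I\varphi_i]\le\mathbb E_{e_i}[I\varphi_{i-1}].$$

Each $\varphi_i=\int_0^1\mathbf 1[\varphi_i\ge t]\,dt$ is an average of halfspace indicators in $\tilde x_U$. By (2), Lemma 5.1 applies to $\mathbf 1[y=b]\varphi_i$. It transfers each side of the last inequality from $e_i$ to $e$ at a cost of at most
$$\gamma^{-k}\eta+k\gamma^{-k-1}\Delta\le\frac{4k\gamma^{-k-1}\eta}{\epsilon}=\frac{\epsilon}{16m}.$$
Sum over $i$ and use $\varphi_0=\rho^m\le\epsilon/8$. This gives $\mathbb E_e[I\varphi_m]\le\epsilon/4$. With $V=\sum_iV_i$, it follows that
$$\Pr_e[I=1,\ sV\ge-\gamma m/4]\le\epsilon/4.\tag{4}$$

**Passing to clean inputs.** Under $e$,
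$$T(x):=\mathbb E_e[V\mid x]=\sum_{j\in U}x_j-\theta,\qquad\theta=\sum_{j\in U}\frac{\omega_j}{\mu_j}-\gamma m .$$
So $h=\mathbf 1[x_K=\mathbf 1,\ T(x)>0]$ is in the list.

Suppose that $h$ errs on an input $x$ with label $b$. Since $K\subseteq S(e)$, we have $I=1$ and $sT(x)\ge0$. Hoeffding's inequality then gives
$$\Pr_e[sV<-\gamma m/4\mid x]\le\exp\big(-\gamma^4m/(32k)\big)\le(\epsilon/8)^{1/4}\le1/2 .$$
By (4), such inputs have probability at most $\epsilon/2$. Adding over the two labels shows that $h$ serves $e$. ∎

## Appendix D: Lists for Juntas

In this appendix, set $m=\lceil32\gamma^{-2k}/\epsilon\rceil$ and $\eta=\gamma^{k+1}/(3k2^km)$. The following claim implies Theorem 5.3.

**Claim D.** Let $\mathcal E$ be a set of $k$-junta instances. Suppose that their laws of $(y,\tilde x_A)$ are pairwise within total variation distance $\eta$ whenever $|A|\le2k$. Then some list of size $\exp((2/\gamma)^{O(k)}/\epsilon^2)$ serves all of $\mathcal E$.

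*Proof.* Let $S(e)$ be the set of relevant attributes of $e$. Split $[\gamma,1]$ into at most $\lceil1/\eta\rceil$ cells of length at most $\eta$. A node now consists of a set $K$ and a cell for each $j\in K$. An instance *belongs* to the node if $K\subseteq S(e)$ and its fidelities on $K$ lie in these cells.

At each node, list every Boolean function of $x_K$. Take a maximal disjoint family of nonempty sets $S(e)\setminus K$, over instances that belong to the node.

- If it has fewer than $m$ members, branch on an attribute in their union and on its cell.
- Otherwise choose members $A_1,\dots,A_m$, coming from instances $e_1,\dots,e_m$, and stop. List every function $\mathbf 1[\sum_if_i(x_{K\cup A_i})\ge1/2]$ with real-valued $f_i$.

The latter functions threshold a linear space of dimension at most $m2^k$, on a domain of at most $2^{km}$ points. By Sauer's lemma there are at most $(2^{km}+1)^{m2^k}$ of them. The tree has at most $2(km\lceil1/\eta\rceil)^k$ nodes, so the list has the stated size.

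As in Appendix C, each $e\in\mathcal E$ belongs either to a node with $K=S(e)$, where its target is listed, or to a terminal node. Consider a terminal node. Let $c_i$ be the target of $e_i$, and define
$$F_i=\sum_{a\in\{\pm1\}^{A_i}}\Gamma_a^{\mu^{e_i}}(\tilde x_{A_i})\,c_i(x_K,a).$$
By (1), $|F_i-y|\le2\gamma^{-k}$. Under $e_i$, given $x$ and the noise outside $A_i$, the mean of $F_i$ is $y$. Therefore
$$\mathbb E_{e_i}[(F_i-y)(F_l-y)]=0\qquad(l\ne i).$$

This product involves at most $2k$ attributes. For each of the at most $2^k$ values of $x_K$, apply Lemma 5.1 to the product divided by $4\gamma^{-2k}$, with discrepancy $2\eta$ and $\Delta=\eta$. We obtain
$$\big|\mathbb E_e[(F_i-y)(F_l-y)]\big|\le4\gamma^{-2k}\cdot2^k\cdot3k\gamma^{-k-1}\eta=\frac{4\gamma^{-2k}}m .$$
The average $\bar F$ of the $F_i$ thus satisfies $\mathbb E_e(\bar F-y)^2\le8\gamma^{-2k}/m\le\epsilon/4$. By Jensen's inequality, $f(x)=\mathbb E_e[\bar F\mid x]$ satisfies the same bound. The function $\mathbf 1[f\ge1/2]$ is in the list, and Markov's inequality bounds its error by $\epsilon$. ∎

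## Appendix E: Lower Bound on the List Size

*Proof of Theorem 5.4.* Use the $R^k$ instances of Example 1, padded with constant attributes if necessary. We show that any function serves fewer than $R^{k/2}$ of them. This suffices: the learner's output has the same distribution for all these instances, and must serve at least half of them in expectation.

On the support of $e_S$, at most one chosen attribute is $-1$, so the target agrees with a parity. It also agrees with the majority of the chosen attributes and $k-1$ attributes fixed at $-1$. The argument therefore covers all three classes.

**Notation.** Let $p=(1+\gamma)/2$. Let $\Pi$ be the product law on $\{\pm1\}^R$ with all means $\gamma$. The product law with all means $-\gamma$ has density
$$\ell(u)=\prod_j\Big(\frac{1-p}{p}\Big)^{u_j}$$
with respect to $\Pi$. Under $\Pi$, each factor has mean $1$ and second moment $1+4\gamma^2/(1-\gamma^2)\le e^{6\gamma^2}$.

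Write $x_g$ for group $g$ and $x_{-g}$ for the other groups. The law $D_S^+$ of a clean positive input is $\Pi^k$ conditioned on the chosen attributes being $+1$.

**A resampling experiment.** Suppose that $h$ serves $e_S$ for all $S\in\mathcal S$, where $|\mathcal S|\ge R^{k/2}$. In each of these instances, its error conditional on either label is at most $2\epsilon$.

Draw $S\in\mathcal S$ and $g\in[k]$ uniformly and independently. Draw a clean negative input $x$ of $e_S$ whose negative group is $g$. Then draw $S'$ independently from the conditional law of $S$ given $(g,x_{-g})$. Let $E$ be the event that the attribute chosen by $S'$ in group $g$ equals $+1$.

**The event has constant probability.** Let $x^+\sim D_S^+$. Measuring information in bits,
$$I(S;x^+)\le\mathbb E_S\,\mathrm{KL}(D_S^+\,\|\,\Pi^k)=k\log_2(1/p)\le k .$$
Hence
$$\sum_{i=1}^kH(S_i\mid x^+_{-i})\ge H(S\mid x^+)\ge\tfrac k2\log_2R-k .$$
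Given $g$, the pairs $(S,x_{-g})$ and $(S,x^+_{-g})$ have the same law. So $H(S_g\mid g,x_{-g})\ge\frac12\log_2R-1$. Fano's inequality gives
$$\Pr[S'_g\ne S_g]\ge\frac12-\frac2{\log_2R}\ge\frac14 .$$
When $S'_g\ne S_g$, the attribute in question is $+1$ with conditional probability $1-p\ge1/4$. Thus $\Pr[E]\ge1/16$.

**Accuracy forces the event to be rare.** Since $x$ is a negative input of $e_S$, we have $\Pr[h(x)=1]\le2\epsilon$.

The triple $(g,S',x_{-g})$ has the same law as $(g,S,x_{-g})$. Given the former triple and $S$, the probability that $x_g=u$ is at most $\ell(u)\Pi(u)/p$. When $u_{S'_g}=+1$, the quantity $\Pi(u)/p$ is exactly the probability that $x_g=u$ under $D^+_{S'}$. Therefore
$$\Pr[E,\ h(x)=0]\le\mathbb E_{S'}\,\mathbb E_{w\sim D^+_{S'}}\Big[\mathbf 1[h(w)=0]\cdot\frac1k\sum_{i=1}^k\ell(w_i)\Big].$$
Under $D^+_{S'}$, the variables $\ell(w_i)$ are independent. Their means are at most $1$, and their second moments are at most $e^{6\gamma^2R}\le\sqrt{k/\epsilon}$. By Cauchy–Schwarz, the right side is at most
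$$\sqrt{2\epsilon\big(1+1/\sqrt{k\epsilon}\big)}\le2\epsilon^{1/4}.$$
So $\Pr[E]\le2\epsilon+2\epsilon^{1/4}<1/16$, a contradiction. ∎

## Appendix F: Finite Samples and the Sparsity Threshold

*Proof of Proposition 6.1.* Each event in (2) is a halfspace intersected with one of at most $2\cdot3^n$ fixed sets. These events therefore have VC dimension $O(n)$. By uniform convergence, $O((n+\log(1/\delta))/\eta^2)$ examples estimate all their probabilities within $\eta/2$, with probability at least $1-\delta$. Let $\mathcal E$ contain every conjunction instance that matches the empirical probabilities to this accuracy. It contains the true instance, and Claim C applies to it.

For juntas, take $\eta$ from Appendix D. Estimate every $\Pr[y=b,\tilde x_A=u]$ with $|A|\le2k$ to accuracy $\eta/2^{2k+1}$. Hoeffding's inequality and a union bound give the stated sample size. Claim D applies to the set of matching instances. ∎

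*Proof of Corollary 6.2.* Suppose that $k=O(\log n/\log\log n)$, and put $q=\ln(8n/\epsilon)$. Since $q/\ln q$ is increasing, $k=O(q/\ln q)$. The logarithm of the list size in Theorem 5.2 is then $O(k\ln q)=O(q)$. The sample size is also polynomial, because $\gamma^{-k}\le\mathrm{poly}(n)$.

Conversely, take $\epsilon=1/n$, $k'=\min\{k,\lceil\ln n\rceil\}$ and $R=\lfloor(\ln n)/(12\gamma^2)\rfloor$. For large $n$, Theorem 5.4 applies with sparsity $k'$ and requires lists of size $\exp(\Omega(k'\log\log n))$. A polynomial bound forces $k'=O(\log n/\log\log n)$, and hence $k=k'$ for large $n$. ∎

## Appendix G: Justification of the Efficient Procedure

*Proof of Theorem 6.3.* We use the parameters of Section 6. If $\Pr[y=1]\le\epsilon$, the zero function serves the instance, so assume otherwise. With $\mathrm{poly}(1/\tau)\log n$ examples, all estimates in Steps 1 and 2 reach their stated accuracy with probability at least $0.9$. Condition on such an outcome of these steps. Let $S$ be the set of attributes in the target.

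**Screening.** For $j\in S$, the clean attribute $x_j$ is constant on positives. Given $y=1$, the observed attribute $\tilde x_j$ is therefore independent of all the others, and $|\omega_j|=\mu_j$. So $S\subseteq C$, and all target literals are positive after Step 1.

Define $z_j=x_j-\hat\omega_j/\mu_j$. Then
$$\mathbb E[\tilde z\mid x]=\mu\odot z,\qquad|\tilde z_j|\le2,\qquad|\hat\omega_j/\mu_j|\le2,\qquad|z_j|\le3 .$$
Noise multiplies the covariance of distinct attributes $i,j$ by $\mu_i\mu_j$. Also $|\mathbb E[z_j\mid y=1]|\le\eta/\gamma$. For distinct $i,j\in C$, these facts give
$$\big|\mathbb E[z_iz_j\mid y=1]\big|\le\frac{2\eta+\eta^2}{\gamma^2}\le\frac3m.\tag{5}$$

**The loop ends.** When $U_t$ is chosen, its average $\bar z=\frac1m\sum_{j\in U_t}\tilde z_j$ satisfies $\mathbb E[\mathbf 1_G\bar z]\le-4\tau$. This average exceeds $-2\tau$ on the part of $G$ that is kept, and is at least $-2$ on the part that is removed. So the removed part has probability at least $\tau$.

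At most $1/\tau$ blocks are therefore chosen, and Step 3 is reached with $|U\cup J|\le m(1/\tau+1)$. The bounds on list size and running time follow.

**The remaining literals matter little on $G$.** Let $G$ be the final event, and put $A=S\cap(U\cup J)$. For $j\in S\setminus A$, the noise $\xi_j$ is independent of $x$ and $G$ jointly. Since $j\notin J$,
$$-6\tau\le\mathbb E[\mathbf 1_G\tilde z_j]=(\mu_j-\hat\omega_j)\Pr[G]-2\mu_j\Pr[G,\ x_j=-1].$$
Using $\eta\le\tau$ and summing over $j$,
$$\Pr[G,\ x_j=-1\text{ for some }j\in S\setminus A]\le4k\tau/\gamma.\tag{6}$$
If $U$ is empty, then $G=\{y=0\}$, and (6) shows that $h_{A,0}$ serves the instance. Assume from now on that $M=|U|>0$, and restrict all vectors to $U$.

**The hypothesis.** Let $\theta^*=\sum_jv_j\hat\omega_j/\mu_j$, so that $\langle v,x\rangle-\theta^*=\langle v,z\rangle$. Let $\theta$ be the multiple of $r$ nearest to $\theta^*$, and let $h=h_{A,\theta}$.

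Given the examples of Step 3, $\theta^*$ is a centered Gaussian with standard deviation at most $4$. So $h$ is listed with probability at least $0.99$. Its second factor accepts whenever $|\langle v,z\rangle|\le r$, and rejects whenever $|\langle v,z\rangle|>3r$. We bound the error of $h$ in expectation over $v$.

For an independent example $(x',\tilde x')$, define
$$\sigma(x)^2=\mathbb E_{\tilde x'}\big[\langle\tilde z',z\rangle^2\big]/M^2=\mathbb E_v\langle v,z\rangle^2 .$$

**False negatives.** By (5),
$$\mathbb E[\sigma(x)^2\mid y=1]\le4\Big(\frac9M+\frac3m\Big)\le\frac{48}m .$$
Positives satisfy $x_A=\mathbf 1$. By Markov's inequality, they are rejected with probability at most $48/(mr^2)\le\tau$.

**False positives.** Let $B_t$ be the set of inputs with $\frac1m\sum_{j\in U_t}\mu_jz_j\le-\tau$. Draw an input together with its noise. Every false positive falls into one of four cases.

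*(a) $G$ holds.* A false positive has $x_j=-1$ for some $j\in S\setminus A$. By (6), this case has probability at most $4k\tau/\gamma$.

*(b) $G$ fails, and $x$ lies in no $B_t$.* Some block average then falls more than $\tau$ below its mean given $x$. Its conditional variance is at most $1/m$. Chebyshev's inequality and a union bound give probability at most $1/(m\tau^3)\le\tau$.

*(c) $x$ lies in some $B_t$, and $\sigma(x)\le\tau^5$.* Fix $t$. Let $F=B_t\cap\{\sigma\le\tau^5\}$, $\beta=\Pr[F]$ and $\zeta=\mathbb E[\mathbf 1_Fz]$. Consider the kernel
$$\kappa(x,x')=\frac1M\sum_{j\in U}\mu_jz_jz'_j .$$
It is positive semidefinite whatever the fidelities are. It also equals $\mathbb E[\langle\tilde z',z\rangle/M\mid x,x']$, so $\mathbb E_{x'}|\kappa(x,x')|\le\sigma(x)$. Therefore
$$\beta\tau^5\ge\mathbb E\big[\mathbf 1_F(x)\mathbf 1_F(x')\kappa(x,x')\big]=\frac1M\sum_{j\in U}\mu_j\zeta_j^2\ge\frac mM\Big(\frac1m\sum_{j\in U_t}\mu_j\zeta_j\Big)^2\ge\tau^3\beta^2 .$$
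The second inequality uses $\mu_j\ge\mu_j^2$ and Cauchy–Schwarz. The last uses $m/M\ge\tau$ and $F\subseteq B_t$. Thus $\beta\le\tau^2$, and the total over all blocks is at most $\tau$.

*(d) $\sigma(x)>\tau^5$, and $|\langle v,z\rangle|\le3r$.* Fix such an $x$. Given the examples of Step 3, $\langle v,z\rangle$ is a centered Gaussian. Its variance is an average of $N$ independent variables in $[0,36]$ with mean $\sigma(x)^2$. By Chebyshev's inequality, this variance is below $\sigma(x)^2/4$ with probability at most $64/(N\sigma(x)^2)\le\tau$. Otherwise the Gaussian lies in $[-3r,3r]$ with probability at most $12r/(\sqrt{2\pi}\,\tau^5)\le5\tau$. This case contributes at most $6\tau$.

**Conclusion.** The expected error of $h$ is at most $4k\tau/\gamma+9\tau\le0.13\epsilon$. By Markov's inequality, $h$ serves the instance with probability at least $0.87$. The estimates fail with probability at most $0.1$, and $h$ is unlisted with probability at most $0.01$. The success probability is therefore at least $3/4$. ∎
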